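# Tight Robustness Certificates for Graph Perturbations under a Global Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bojchevski and Günnemann certify PageRank-based node classifiers exactly when the attacker has a separate budget at each node. Under a global budget $B$, their certificate is a relaxation with no guarantee of tightness. We give certificates with guaranteed error. Against edge deletions, we bound the worst-case margin to any normalized additive error $\varepsilon$ using $O(1/\varepsilon)^B$ PageRank computations, regardless of the size of the graph. With $q$ insertable edges per node, the count is $O((1+q)/\varepsilon)^B$. For arbitrary fragile edges and budgets, we give a polynomial-time certificate with error $\alpha^3$, where $\alpha$ is the damping factor. The error of the earlier relaxation can approach $\alpha$. Under the Exponential Time Hypothesis, the exponent $B$ is optimal up to a constant factor and the constant $\alpha^3$ is exactly optimal.

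## 1 Introduction

A few edited edges can change the prediction of a node classifier. A robustness certificate proves that no admissible edit does so. Its usefulness depends on its tightness, since a loose certificate may reject nodes that are far from any successful attack.

Bojchevski and Günnemann [1] study classifiers whose logits are linear in personalized PageRank. These include a variant of PPNP [2], label propagation and feature propagation. They solve the certification problem exactly under local budgets. When the total number of edits is also limited, they show that the problem is W[1]-hard and has no FPTAS, and they use a linear relaxation whose error is not analyzed. How tight can an efficient certificate for a global budget be?

We answer this question, measuring error relative to the range of the per-node logit differences.

**1. Arbitrarily tight certificates.** We compute a list of at most

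$$\Big(e\Big\lceil \frac{\alpha(1+q)}{(1-\alpha)\varepsilon}\Big\rceil\Big)^{B}$$

admissible attacks that approximates every admissible attack to error $\varepsilon$ (Proposition 1). This decides robustness exactly, in a number of PageRank computations controlled by the worst-case margin instead of the graph size. The method extends to undirected edits, joint attacks on structure and attributes, and nonlinear networks with mean aggregation (Proposition 2).

**2. An optimal polynomial-time certificate.** In every threat model of [1], error $\alpha^3$ is attainable in polynomial time. In the worst case, the relaxation of [1] is no better than ignoring the graph (Proposition 3).

**3. Matching lower bounds.** Under the Exponential Time Hypothesis (ETH), no smaller constant can replace $\alpha^3$ (Proposition 4). Under the same hypothesis, the exponent $B$ cannot be replaced by $o(B)$, and the dependence on $q$ cannot be removed (Proposition 5).

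All results are theoretical, and the proofs are in the appendix.

## 2 Related work

The certificate of [1] has been extended to non-uniform edit costs [3]. Randomized smoothing handles global budgets but certifies a smoothed classifier [4]. Exact verifiers for message-passing networks rely on integer programming or constraint solving [5, 6], and recent work also treats poisoning [7]. To our knowledge, none of these methods combines a guaranteed error with a search bound independent of the graph size.

PageRank optimization without constraints across nodes reduces to a Markov decision process [8, 9]. Recent algorithms for robust Markov decision processes [10] likewise assume that the choices at different states are uncoupled. With a global budget, the best studied case is Link Building, in which all new edges point to one node. It is W[1]-hard [11] and has a constant-factor approximation [12]. Gupta et al. [13] prove inapproximability for the different objective of matching prescribed PageRank scores.

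Restricting a search to the heaviest candidates is an idea from parameterized approximation of coverage problems [14, 15, 16]. The closest result is Manurangsi's $O(1/\varepsilon)^k$ scheme for Max $k$-Vertex Cover [15], which ranks the vertices once. In our setting, edits redirect the random walk, so the ranking must change during the search.

Our main lower bound uses birthday repetition [17] and follows the approach taken for Densest $k$-Subgraph [18, 19]. Its entropy argument is in the spirit of [18] and of the entropic proof of Turán's theorem by Chao and Yu [20]. We combine it with the blowing-up technique [21].

## 3 Background and preliminaries

Let $G=(\mathcal V,\mathcal E)$ be a directed graph on $N$ nodes, with self-loops allowed. The damping factor $\alpha\in(0,1)$ is a fixed rational number, and all inputs are rational. We write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

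**PageRank.** Let $P$ be the transition matrix of the walk that follows a uniformly random out-edge. For a distribution $z$ on the nodes, the PageRank vector is given by

$$\pi^\top=(1-\alpha)z^\top(I-\alpha P)^{-1}=(1-\alpha)\sum_{k\ge0}\alpha^k z^\top P^k .$$

The choice $z=\mathbf e_t$ gives the personalized PageRank of node $t$.

**Classifiers.** A model supplies a matrix $\mathbf H$ of per-node logits that does not depend on the edges. The score of class $c$ at node $t$ is $\pi^\top\mathbf H_{:,c}$, with $z=\mathbf e_t$. The margin of class $y$ over class $c$ is therefore $-r^\top\pi$, for the reward vector $r=\mathbf H_{:,c}-\mathbf H_{:,y}$.

## 4 Robustness certificates

### 4.1 Threat model and error of a certificate

We use the threat model of [1]. A set $\mathcal F\subseteq\mathcal V\times\mathcal V$ of pairs is *fragile*, and the edges outside $\mathcal F$ are *fixed*. Every node has a fixed out-edge, so the walk is always defined.

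An *attack* is a set $S\subseteq\mathcal F$ of pairs to flip. It produces the edge set $\mathcal E\triangle S$, with out-degrees $d_S(i)$, transition matrix $P_S$ and PageRank vector $\pi_S$. An attack is *admissible* if $|S|\le B$ and, for every $v$, at most $b_v$ of its pairs have source $v$. We assume $B\ge1$ and denote the family of admissible attacks by $\mathcal Q$. Let

$$q=\max_v\big|\{j:(v,j)\in\mathcal F\setminus\mathcal E\}\big|$$

be the largest number of insertable edges at a node. The global-budget experiments of [1] allow only deletions, so they have $q=0$.

**Problem 1.** Given $G$, $\mathcal F$, the budgets, $z$ and $r$, let

$$\mathrm{OPT}=\max_{S\in\mathcal Q}r^\top\pi_S,\qquad \Delta=\max_v r_v-\min_v r_v .$$

Compute a *certificate with error $\varepsilon$*, that is, a number $U$ with $\mathrm{OPT}\le U\le\mathrm{OPT}+\varepsilon\Delta$.

The worst-case margin is $-\mathrm{OPT}$, so $U<0$ proves robustness against class $c$. Such a certificate succeeds on every node whose worst-case margin exceeds $\varepsilon\Delta$. We ignore the trivial case $\Delta=0$.

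### 4.2 Certificates with arbitrarily small error

**Core idea.** Suppose that part $S$ of an attack $T$ has been applied. Give each remaining fragile pair the weight

$$w_S(i,j)=\pi_S(i)/d_S(i).$$

These weights sum to at most $1+q$. If the rest of $T$ has little weight, then applying it barely changes PageRank. Otherwise, for some $j$, it contains $j$ of the $O((1+q)j/\varepsilon)$ heaviest pairs. We branch on these pairs and recompute the weights.

**Algorithm 1.** Fix an integer $\Lambda\ge1$, start with an empty list $\mathcal L$, and call Cover$(\emptyset)$. The procedure Cover$(S)$ does the following.

1. Append $S$ to $\mathcal L$ and compute $\pi_S$.
2. Sort $\mathcal F\setminus S$ as $p_1,p_2,\dots$ by non-increasing weight $w_S$.
3. For each $j=1,\dots,B-|S|$, consider all ranks $\rho_1<\dots<\rho_j$ such that $\rho_j\le\Lambda j$ and $\rho_i>\Lambda i$ for all $i<j$. Whenever $S'=S\cup\{p_{\rho_1},\dots,p_{\rho_j}\}$ is admissible, call Cover$(S')$.

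**Proposition 1.** *Algorithm 1 makes at most $(e\Lambda)^B$ calls and runs in time $(e\Lambda)^B$ times a polynomial in the input size. For every $T\in\mathcal Q$, there is an $S\in\mathcal L$ with $S\subseteq T$ and*

$$\mathrm{TV}(\pi_S,\pi_T)\le\varepsilon_\Lambda:=\frac{\alpha(1+q)}{(1-\alpha)\Lambda}.$$

*Consequently, for every $r$, the number $\max_{S\in\mathcal L}r^\top\pi_S+\varepsilon_\Lambda\Delta$ is a certificate with error $\varepsilon_\Lambda$.*

Exhaustive search can need $\binom{|\mathcal F|}{B}$ PageRank computations. Our count involves neither $N$, nor $|\mathcal F|$, nor the degrees of $G$. For fixed $\varepsilon$ and $q$, the running time is polynomial up to $B=O(\log N)$.

**Exact verdicts.** Run the algorithm for $\Lambda=1,2,4,\dots$, and stop when a listed attack has positive value or the certificate is negative. The first outcome gives an adversarial example and the second proves robustness.

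If $\mathrm{OPT}\neq0$, one of them occurs as soon as $\varepsilon_\Lambda\Delta<|\mathrm{OPT}|$. Summing over the rounds, the number of PageRank computations is at most

$$2\Big(e\max\Big\{1,\frac{2\alpha(1+q)\Delta}{(1-\alpha)|\mathrm{OPT}|}\Big\}\Big)^B .$$

A tie is resolved once $\Lambda\ge|\mathcal F|$, because the list then contains all of $\mathcal Q$.

**Other threat models and classifiers.** The argument applies beyond the setting of [1].

**Proposition 2.**

**(a) Coupled edits.** *Suppose $\mathcal F$ is partitioned into groups whose pairs are flipped together, such as the two directions of an undirected edge. Proposition 1 holds for any efficiently testable family $\mathcal Q$ of sets of at most $B$ groups that is closed under taking subsets.*

**(b) All insertions allowed.** *Suppose every non-edge is fragile and $b_v\le b$ for all $v$, where $b\ge1$. Put*

$$D=\Big\lceil\frac{\alpha b}{(1-\alpha)\varepsilon}\Big\rceil,\qquad \Lambda=\Big\lceil\frac{\alpha(1+D+b)}{(1-\alpha)\varepsilon}\Big\rceil .$$

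*Then $N^{D+b}(e\Lambda)^B$ PageRank computations give a certificate with error $2\varepsilon$. In particular, the exponent of $N$ does not grow with $B$.*

**(c) Structure and attributes.** *Suppose the attacker may also change $B_X$ attributes in total. Assume we are given the largest reward $r_v(c)$ attainable at $v$ with at most $c$ changes, and let $\Delta$ be the range of these numbers. Then the same list gives a certificate with error $\varepsilon_\Lambda$ against joint attacks, with polynomial extra work per entry.*

**(d) Mean aggregation.** *Let $h^\ell_v=\phi_{v,\ell}\big(h^{\ell-1}_v,(Ph^{\ell-1})_v\big)$ for $\ell=1,\dots,L$, with $h^0$ fixed. Suppose each $\phi_{v,\ell}$ is $\lambda_0$-Lipschitz in its first argument and $\lambda_1$-Lipschitz in its second. Suppose also that, in every admissible graph, the states of each layer have diameter at most $R$. With modified weights, Algorithm 1 lists for every $T\in\mathcal Q$ an $S\subseteq T$ with*

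$$\|h^L_t(S)-h^L_t(T)\|\le\frac{(1+q)\lambda_1R}{\Lambda}\sum_{\ell=0}^{L-1}(\lambda_0+\lambda_1)^\ell .$$

Joint attacks were left as future work in [1]. For feature propagation with binary attributes, the numbers $r_v(c)$ are obtained by sorting. For a neural feature map, upper bounds on them still give a sound certificate, with their slack added to the error.

### 4.3 A polynomial-time certificate for every threat model

We now allow arbitrary $B$ and $\mathcal F$, and take $z=\mathbf e_t$ as in node certification. During the first two steps of the walk, the edits at different neighbors of $t$ contribute additively. A dynamic program can therefore divide the budget among them optimally. All later steps have total weight $\alpha^3$.

**Proposition 3.** *Let $z=\mathbf e_t$.*

**(a)** *A certificate $U$ with error $\alpha^3$ can be computed in polynomial time, together with an admissible attack of value at least $U-\alpha^3\Delta$.*

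**(b)** *Consider the relaxation of [1, Proposition 3], with variable bounds that are valid for all attacks obeying the local budgets. For every $\eta>0$, its error exceeds $\alpha-\eta$ on some instance with $q=0$.*

The bound $(1-\alpha)r_t+\alpha\max_vr_v$, which ignores the graph, already has error $\alpha$. The relaxation may do much better on particular inputs. Taking the minimum of its value and $U$ gives a certificate that is never worse than that of [1] and always has error at most $\alpha^3$.

### 4.4 Optimality of the certificates

For $\alpha=0.85$, the guarantee $\alpha^3\approx0.61$ is coarse. This cannot be avoided in polynomial time. Recall that ETH states that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$. All lower bounds below hold for $z=\mathbf e_t$ and use no local budgets.

**Proposition 4.** *Assume ETH and fix $\eta>0$. No polynomial-time algorithm computes a certificate with error $\alpha^3-\eta$, even for $q=0$. Moreover, no sound polynomial-time verifier certifies all nodes whose worst-case margin exceeds $(\alpha^3-\eta)\Delta$.*

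The running time in Proposition 1 is also close to optimal. Below, $f$ is any computable function.

**Proposition 5.**

**(a)** *Under ETH, no algorithm attains a given error $\varepsilon$ in time $f(B)(1/\varepsilon)^{o(B)}N^{O(1)}$, even for $q=0$.*

**(b)** *Under ETH, there is a constant $\varepsilon_0>0$ such that error $\varepsilon_0$ cannot be attained in time $2^{O(B^c)}N^{O(1)}$ for any $c<1$, even for $q=0$.*

**(c)** *For unrestricted $q$ and any $\eta\in(0,\alpha^4)$, attaining error $\alpha^4-\eta$ is NP-hard. Under ETH, it is also impossible in time $f(B)N^{O(1)}$.*

Part (c) rules out a polynomial-time approximation scheme unless P = NP, whereas [1] rules out only a fully polynomial one.

## 5 Robust training

Algorithm 1 never reads the logits. For each labelled node, its list can therefore be computed once and reused for all classes and all parameter values. With $r=\mathbf H_{:,c}-\mathbf H_{:,y}$, the quantity

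$$\min_{S\in\mathcal L}\big(-r^\top\pi_S\big)-\varepsilon_\Lambda\Delta$$

is a concave, piecewise linear function of $\mathbf H$. It bounds the worst-case margin from below and stays within $\varepsilon_\Lambda\Delta$ of it throughout training. It can be used in the robust losses of [1] without solving a new PageRank optimization problem at each step.

## 6 Conclusion

A global budget admits arbitrarily tight certificates, at a cost in PageRank computations that is independent of the graph size when $q$ is bounded. Under ETH, the best error attainable in polynomial time is exactly $\alpha^3$. Our lower bounds use directed graphs, so undirected graphs may allow better polynomial-time guarantees. The practical performance of the algorithms remains to be evaluated.

## Appendix

In the constructions below, a *sink* is a node of reward $0$ whose only out-edge is a fixed self-loop. The *goal* $g$ is a node of the same kind with reward $1$. We add as many sinks as needed. Unspecified rewards are $0$.

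### A.1 Proofs of Propositions 1 and 2

The first lemma is a form of the standard perturbation bound for PageRank (compare [22]).

**Lemma 1.** *Let $S\subseteq T\subseteq\mathcal F$, and let $k_i$ be the number of pairs in $T\setminus S$ with source $i$. Then*

$$\tau_i:=\mathrm{TV}\big(P_S(i,\cdot),P_T(i,\cdot)\big)\le\frac{k_i}{d_S(i)},\qquad \mathrm{TV}(\pi_S,\pi_T)\le\frac{\alpha}{1-\alpha}\sum_{p\in T\setminus S}w_S(p).$$

*Proof.* Let $\Gamma$ and $\Gamma'$ be the out-neighborhoods of $i$ under $S$ and $T$. Then

$$\tau_i=1-\frac{|\Gamma\cap\Gamma'|}{\max(|\Gamma|,|\Gamma'|)}\le\frac{|\Gamma\triangle\Gamma'|}{|\Gamma|}=\frac{k_i}{d_S(i)}.$$

Since $\pi_S^\top(I-\alpha P_S)=(1-\alpha)z^\top=\pi_T^\top(I-\alpha P_T)$, we have

$$\pi_T^\top-\pi_S^\top=\alpha\,\pi_S^\top(P_T-P_S)(I-\alpha P_T)^{-1}.$$

Right multiplication by $(I-\alpha P_T)^{-1}$ increases the $\ell_1$ norm by a factor of at most $1/(1-\alpha)$. Hence $\mathrm{TV}(\pi_S,\pi_T)\le\frac{\alpha}{1-\alpha}\sum_i\pi_S(i)\tau_i$, and the bound on $\tau_i$ finishes the proof. ∎

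**Proof of Proposition 1.**

*Number of calls.* Encode a tuple $(\rho_1,\dots,\rho_j)$ from step 3 as the binary word of length $\Lambda j$ with ones at these positions. For $1\le i<j$, its first $\Lambda i$ letters contain fewer than $i$ ones. A concatenation of such words can therefore be split in only one way: the first word ends at the least $i\ge1$ for which the first $\Lambda i$ letters contain $i$ ones.

A call is determined by the sequence of tuples leading to it. Thus the calls with $|S|=n$ map injectively to the words of length $\Lambda n$ with $n$ ones. The total number of calls is at most

$$\sum_{n=0}^B\binom{\Lambda n}{n}\le\sum_{n=0}^B\binom{\Lambda B}{n}\le(e\Lambda)^B .$$

The same encoding also counts the candidates rejected as inadmissible. The tuples can be listed lexicographically with polynomial delay, which gives the running time.

*Approximation.* Fix $T\in\mathcal Q$, and let $S$ be an inclusion-maximal member of $\mathcal L$ contained in $T$. It exists because $\emptyset\in\mathcal L$. Let $\rho_1<\rho_2<\cdots$ be the ranks of the elements of $T\setminus S$ in the call Cover$(S)$.

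Suppose $\rho_j\le\Lambda j$ for some $j$, and take the least such $j$. The set $S\cup\{p_{\rho_1},\dots,p_{\rho_j}\}$ is contained in $T$, so it is admissible and step 3 lists it. This contradicts maximality.

Hence $\rho_i>\Lambda i$ for every $i$. So $w_S(p_{\rho_i})$ is at most the average weight of the pairs with ranks $\Lambda(i-1)+1,\dots,\Lambda i$. These blocks are disjoint, and therefore

$$\sum_{p\in T\setminus S}w_S(p)\le\frac1\Lambda\sum_{p\in\mathcal F\setminus S}w_S(p). \tag{1}$$

A pair in $\mathcal F\setminus S$ with source $i$ is either one of the $d_S(i)$ current out-edges or one of at most $q$ insertable edges. The sum on the right is thus at most $\sum_i\pi_S(i)(d_S(i)+q)/d_S(i)\le1+q$. Lemma 1 gives $\mathrm{TV}(\pi_S,\pi_T)\le\varepsilon_\Lambda$.

Finally, $\mathcal L\subseteq\mathcal Q$ and $|r^\top\pi_S-r^\top\pi_T|\le\Delta\,\mathrm{TV}(\pi_S,\pi_T)$. This proves the claim about the certificate. ∎

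**Proof of Proposition 2.**

(a) Give each group the sum of the weights of its pairs, and run the algorithm on groups. The total weight is still at most $1+q$. The proof above used only that attacks have at most $B$ elements and that subsets of admissible attacks are admissible.

(b) We begin with the usual policy improvement argument (compare [9]). Let $T$ be optimal and put $x=(I-\alpha P_T)^{-1}r$. Order the nodes by non-increasing $x$. At each node, replace the inserted edges by equally many edges to its earliest non-neighbors in $G$. The resulting attack $T'$ is admissible and satisfies $P_{T'}x\ge P_Tx$.

Thus $r\ge(I-\alpha P_{T'})x$. The inverse of this matrix is nonnegative, so $(I-\alpha P_{T'})^{-1}r\ge x$. Hence $T'$ is also optimal.

Let $W$ consist of the first $\min(N,D+b)$ nodes. If a node has out-degree at most $D$ in $G$, all edges that $T'$ inserts there end in $W$. Obtain $T''$ from $T'$ by discarding all flips at nodes of larger out-degree. By Lemma 1,

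$$\mathrm{TV}(\pi_{T''},\pi_{T'})\le\frac{\alpha b}{(1-\alpha)D}\le\varepsilon .$$

Now run Algorithm 1 once for each possible $W$, allowing insertions only into $W$. Each run has $q\le D+b$, and hence $\varepsilon_\Lambda\le\varepsilon$. One run lists an attack within $\varepsilon$ of $T''$. The best listed attack therefore has value at least $\mathrm{OPT}-2\varepsilon\Delta$, and adding $2\varepsilon\Delta$ gives the certificate.

(c) For each $S\in\mathcal L$, maximize $\sum_v\pi_S(v)r_v(c_v)$ subject to $\sum_vc_v\le B_X$. This is a dynamic program over the nodes and the budget spent. For any fixed allocation $(c_v)$, replacing $T$ by its approximation $S$ changes the objective by at most $\varepsilon_\Lambda\Delta$. Adding this amount to the best value found gives the certificate.

(d) For $S\subseteq T$, let $\xi^\ell_v=\|h^\ell_v(S)-h^\ell_v(T)\|$. Write

$$P_Sh(S)-P_Th(T)=P_S\big(h(S)-h(T)\big)+(P_S-P_T)h(T).$$

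At node $v$, the last term has norm at most $R\tau_v$. With $M_S=\lambda_0I+\lambda_1P_S$, it follows that $\xi^\ell\le M_S\xi^{\ell-1}+\lambda_1R\tau$ entrywise. Since $\xi^0=0$,

$$\xi^L_t\le y^\top\tau,\qquad\text{where}\quad y^\top=\lambda_1R\sum_{\ell=0}^{L-1}\mathbf e_t^\top M_S^\ell .$$

The vector $y$ is nonnegative, does not depend on $T$, and sums to $\lambda_1R\sum_{\ell<L}(\lambda_0+\lambda_1)^\ell$. Use the weights $w_S(i,j)=y_i/d_S(i)$. By Lemma 1, $\xi^L_t$ is at most the weight of $T\setminus S$. The total weight is at most $(1+q)\|y\|_1$, so (1) gives the claim. ∎

### A.2 Proof of Proposition 3

(a) Define

$$\Phi(S)=(1-\alpha)\big(r_t+\alpha(P_Sr)_t+\alpha^2(P_S^2r)_t\big).$$

For every $S$, the difference $r^\top\pi_S-\Phi(S)$ lies between $\alpha^3\min_vr_v$ and $\alpha^3\max_vr_v$. If $S^\circ$ maximizes $\Phi$ over $\mathcal Q$, then $U=\Phi(S^\circ)+\alpha^3\max_vr_v$ satisfies

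$$\mathrm{OPT}\le U\le r^\top\pi_{S^\circ}+\alpha^3\Delta\le\mathrm{OPT}+\alpha^3\Delta .$$

It remains to find $S^\circ$. For $j\ne t$ and $0\le c\le\min(b_j,N)$, let $a_j(c)$ be the largest average reward over the out-neighbors of $j$ attainable with at most $c$ flips at $j$. To compute it, enumerate the numbers of insertions and deletions. Insert the available neighbors of highest reward and delete the fragile neighbors of lowest reward.

Next enumerate the size $d$ of the new out-neighborhood $\Gamma$ of $t$, and the indicator $\sigma$ of $t\in\Gamma$. If neighbor $j$ is allotted $c_j$ flips, the best value of $\Phi/(1-\alpha)$ is

$$r_t+\Big(\frac\alpha d+\frac{\sigma\alpha^2}{d^2}\Big)\sum_{j\in\Gamma}r_j+\frac{\alpha^2}{d}\sum_{j\in\Gamma\setminus\{t\}}a_j(c_j).$$

This expression is additive over $j$. Process the nodes in order, choosing $c_j$ and whether $j\in\Gamma$. Membership is dictated by $G$ if $(t,j)\notin\mathcal F$, and it must agree with $\sigma$ if $j=t$.

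A dynamic program records three counters: the number of nodes included, the number of flips at $t$, and the total number of flips. At the end, the first must equal $d$, the second must be at most $b_t$, and the third must be at most $B$. Each counter is at most $N^2$, so the time is polynomial.

(b) For deletions, with $d_i$ the out-degree in $G$, the relaxation of [1] maximizes $\sum_vx_vr_v-\sum_{(i,j)\in\mathcal F}x^0_{ij}r_i$ over nonnegative variables subject to

$$x_v-\alpha\sum_{(i,v)\in\mathcal E\setminus\mathcal F}\frac{x_i}{d_i}-\alpha\sum_{(i,v)\in\mathcal F}x^1_{iv}-\sum_{(v,j)\in\mathcal F}x^0_{vj}=(1-\alpha)z_v,$$

$$x^0_{ij}+x^1_{ij}=\frac{x_i}{d_i},\qquad\sum_{j}x^0_{vj}\le\frac{b_vx_v}{d_v},\qquad\sum_{(i,j)\in\mathcal F}\frac{d_ix^0_{ij}}{\bar x_i}\le B .$$

Here $\bar x_v$ bounds $x_v=\pi_S(v)d_v/d_S(v)$ over the attacks that obey the local budgets.

For $n\ge2$, give $t$ a fixed edge to $g$ and $n^2-1$ fragile edges to sinks. Set $b_t=n^2-1$ and $B=n^2-n$. Then $\mathrm{OPT}=\alpha/n$ and $\bar x_t\ge(1-\alpha)n^2$. Choose

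$$x_t=(1-\alpha)(1+B),\qquad x^0_{tj}=\frac{(1-\alpha)B}{n^2-1},$$

and let the equalities determine the other variables. The inequality $B/(n^2-1)\le(1+B)/n^2$ gives both $x^1_{tj}\ge0$ and the local constraint. The bound on $\bar x_t$ gives the global constraint.

The objective equals $x_g=\alpha(1+B)/n^2\ge\alpha(1-1/n)$. The error is therefore at least $\alpha(1-2/n)$. ∎

### A.3 Hardness results that we use

**Fact 1.** *There are constants $\gamma\in(0,1)$ and $D$ with the following property. Consider $n$-vertex graphs of maximum degree at most $D$, and put $K=n/3$. Under ETH, for no $c<1$ can one distinguish in time $2^{O(n^c)}$ between independence number at least $K$ (YES) and at most $(1-\gamma)K$ (NO).*

This follows from the quasi-linear PCP theorem [23], the linear-size reduction to bounded-occurrence 3-SAT [24], and the textbook reduction with one triangle per clause.

**Fact 2** [25, Chapters 13 and 14]. *Under ETH, no algorithm decides in time $f(k)n^{o(k)}$ whether a regular graph has an independent set of size $k$.*

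A *projection game* is a bipartite graph with a set of labels at each vertex and a map $\varphi_{uv}$ on each edge. A labelling satisfies the edge $uv$ if $\varphi_{uv}$ sends the label of the left vertex $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labelling.

**Fact 3.** *For every $\beta>0$, it is NP-hard to distinguish left-regular projection games of value $1$ from those of value at most $\beta$. Under ETH, this is also impossible in time $f(\text{number of edges})$ times a polynomial in the input size.*

To obtain this form, start from the constant-gap binary constraint problems of [23] and [26], respectively. In the second case the parameter is the number $k$ of variables. If a pair of variables carries a fraction $w$ of the constraints, replace these by $\lceil wk^2\rceil$ copies of their conjunction. This leaves at most $2k^2$ constraints and at least half the gap. In both cases, pass to the constraint–variable game and apply a constant number of parallel repetitions [27].

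### A.4 Proof of Proposition 4

Fix a small rational $\delta>0$. Let $J$ be a graph from Fact 1, with $n$ sufficiently large, and set

$$s=\lceil n^{3/4}\rceil,\qquad k=\binom Ks,\qquad m=\binom K{2s}.$$

Given a family $\mathcal W$ of $s$-sets of vertices, call an independent $2s$-set *heavy* if at least a $\delta$ fraction of its $s$-subsets belong to $\mathcal W$.

**Lemma 2.** *If $J$ is a NO instance and $|\mathcal W|\le4k$, then there are at most $\delta^2m$ heavy sets.*

*Proof.* Suppose there are $M\ge1$ heavy sets. Choose one, $A$, uniformly at random, and order it uniformly as $Y_1,\dots,Y_{2s}$. Let $Z=\{Y_1,\dots,Y_s\}$. We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information, with natural logarithms.

*Step 1: the first half has small entropy.* Let $\psi(Z)=\min_{Z'\in\mathcal W}|Z\setminus Z'|$. Swapping one element of $Z$ changes $\psi$ by at most $1$.

Condition on $A$ and reveal $Y_1,\dots,Y_s$ in turn. The resulting Doob martingale of $\psi$ has increments of absolute value at most $1$, since two possible values of $Y_i$ can be coupled by transposing them. As $A$ is heavy, Azuma's inequality gives

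$$\delta\le\Pr(\psi=0\mid A)\le\exp\big(-\mathbb E[\psi\mid A]^2/(2s)\big).$$

Hence $\mathbb E\psi\le\sqrt{2s\ln(1/\delta)}$.

At most $|\mathcal W|n^{2a}$ sets have $\psi=a$. It follows that $\mathbb H(Z)\le\ln(s+1)+\ln|\mathcal W|+2\,\mathbb E\psi\,\ln n$, and so

$$\mathbb H(Y_1,\dots,Y_s)\le\ln(s!\,k)+O(\sqrt s\ln n). \tag{2}$$

*Step 2: the conditional entropies decrease.* Put $h_i=\mathbb H(Y_i\mid Y_{<i})$ and $\omega=(1-\gamma)K$. By exchangeability, for $i<2s$,

$$h_i-h_{i+1}=\mathbb I(Y_i;Y_{i+1}\mid Y_{<i}).$$

Given any value of $Y_{<i}$, the variables $Y_i$ and $Y_{i+1}$ have a common marginal $\mu$. Their joint law is supported on the set $\mathcal N$ of ordered pairs of distinct non-adjacent vertices.

The Motzkin–Straus theorem [28] states that, in a graph of clique number at most $\omega$, two independent samples from any one distribution are adjacent with probability at most $1-1/\omega$. Applied to the complement of $J$, it gives $(\mu\otimes\mu)(\mathcal N)\le1-1/\omega$. The divergence of the joint law from $\mu\otimes\mu$ is therefore at least $-\ln(1-1/\omega)\ge1/\omega$.

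Thus $h_{i+1}\le h_i-1/\omega$, and so $h_{s+i}\le h_i-s/\omega$ for $1\le i\le s$. Summing over $i$ gives

$$\ln\big((2s)!\,M\big)=\mathbb H(Y_1,\dots,Y_{2s})\le2\,\mathbb H(Y_1,\dots,Y_s)-\frac{s^2}{\omega}. \tag{3}$$

*Step 3: comparison with $m$.* We have

$$\frac{(s!\,k)^2}{(2s)!\,m}=\prod_{i=0}^{s-1}\Big(1+\frac{s}{K-s-i}\Big)\le\exp\frac{s^2}{K-2s}.$$

Together with (2) and (3), this yields

$$\ln\frac Mm\le\frac{s^2}{K-2s}-\frac{s^2}{(1-\gamma)K}+O(\sqrt s\ln n)=-\Omega(n^{1/2})+O(n^{3/8}\ln n).$$

For large $n$, the right-hand side is below $\ln\delta^2$. ∎

**Construction.** Let $\mathcal A$ be the family of independent $2s$-sets of $J$, and put $C=\max(|\mathcal A|,\lceil2/\delta\rceil)$. Besides $t$, $g$ and the sinks, create one node for each $A\in\mathcal A$ and one for each $s$-set $Z$ of vertices. The edges are as follows.

- Node $t$ has fixed edges to $\lceil\delta m\rceil$ sinks and a fragile edge to each $A\in\mathcal A$.
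- Each $A$ has fixed edges to its $s$-subsets.
- Each $Z$ has a fixed edge to $g$ and fragile edges to $C$ sinks.

All fragile edges are present initially, so $q=0$. Set $B=|\mathcal A|+kC$. The walk can enter $g$ only at step $3$, and it then stays there. The value of an attack is thus $\alpha^3$ times the probability of reaching $g$.

**YES instances.** Let $I$ be an independent set of size $K$. Delete the edges from $t$ to all $A\not\subseteq I$, and delete the fragile edges at the $k$ sets $Z\subseteq I$. This attack is admissible and has value

$$\alpha^3\frac{m}{m+\lceil\delta m\rceil}\ge(1-2\delta)\alpha^3 .$$

**NO instances.** Fix an admissible attack, and let $\mathcal W$ be the family of sets $Z$ that lose at least $C/2$ edges. Then $|\mathcal W|\le2B/C\le2k+2\le4k$. To reach $g$, the walk must do one of three things.

- It moves from $t$ to a heavy set. By Lemma 2, this has probability at most $\delta^2m/(\delta m)=\delta$.
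- It moves from a set that is not heavy into $\mathcal W$. This has probability at most $\delta$.
- It moves from some $Z\notin\mathcal W$ to $g$. This has probability at most $2/C\le\delta$.

Hence $\mathrm{OPT}\le3\delta\alpha^3$.

**Conclusion of the proof.** Here $\Delta=1$, and the two cases differ by at least $(1-5\delta)\alpha^3$. This exceeds $\alpha^3-\eta$ when $\delta<\eta/5$. The instance is built in time $2^{O(n^{3/4}\log n)}$, so a polynomial-time certificate with error $\alpha^3-\eta$ would contradict Fact 1.

For the statement about verifiers, subtract $(1-2\delta)\alpha^3$ from every reward and use two classes with this logit difference. YES instances then have worst-case margin at most $0$. NO instances have worst-case margin greater than $\alpha^3-\eta$. A verifier as in the statement would distinguish them. ∎

### A.5 Proof of Proposition 5

**A construction for (a) and (b).** As in [11], we reduce from independent set. Let $J$ have $n$ vertices and maximum degree at most $D$, where $D\ge1$. Let $M\ge D$ and $k\le n$ be integers. For each vertex $u$, create nodes $u^-$ and $u^+$, and give $u^+$ reward $-1$.

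- Node $t$ has fixed edges to all $u^-$.
- Node $u^-$ has a fixed edge to a sink and a deletable edge to $u^+$.
- Node $u^+$ has fixed edges to $v^-$ for all neighbors $v$ of $u$, and to $M-\deg(u)$ sinks.

Set $B=k$ and identify an attack with a vertex set $S$. Let $W_j(S)$ count the walks with $j$ vertices in $J-S$, and let $\nu(S)$ count the edges of $J-S$. Then $W_1=n-|S|$, $W_2=2\nu(S)$ and $W_j\le nD^{j-1}$. Summing over walks,

$$-r^\top\pi_S=\frac{(1-\alpha)\alpha^2}{2n}\sum_{j\ge1}\Big(\frac{\alpha^2}{2M}\Big)^{j-1}W_j(S)=\frac{(1-\alpha)\alpha^2}{2n}\Big(n-|S|+\frac{\alpha^2}{M}\big(\nu(S)+\theta_S\big)\Big),$$

where

$$0\le\theta_S\le\frac{nD}{2}\sum_{i\ge1}\Big(\frac D{2M}\Big)^i\le\frac{nD^2}{2M}.$$

Each $W_j$ is non-increasing in $S$, so some optimal attack has size $k$. A certificate with error $\varepsilon$ therefore locates $\nu^*=\min_{|S|=k}\nu(S)$ in an interval of length

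$$\frac{nD^2}{2M}+\frac{2nM\varepsilon}{(1-\alpha)\alpha^4}. \tag{4}$$

(a) Let $J$ be $D$-regular. It has an independent set of size $k$ exactly when $\nu^*=nD/2-kD$. Choose $M=2nD^2$ and $\varepsilon=(1-\alpha)\alpha^4/(8nM)$. Then (4) equals $1/2$, so the certificate determines the integer $\nu^*$. Since $N=O(n^3)$ and $1/\varepsilon=O(n^4)$, the stated running time would contradict Fact 2.

(b) Take $J$ from Fact 1 and $k=n-K$. In the YES case, $\nu^*=0$. In the NO case, every $K$-set spans at least $\gamma K$ edges, because removing one endpoint of each edge leaves an independent set. Thus $\nu^*\ge\gamma n/3$.

Choose the constants $M=\lceil6D^2/\gamma\rceil$ and $\varepsilon_0=\gamma(1-\alpha)\alpha^4/(24M)$. Then (4) is at most $\gamma n/6$, which separates the two cases. Since $B\le n$ and $N=O(n)$, the claim follows from Fact 1.

(c) Fix a small rational $\delta>0$, and take a game from Fact 3 with $\beta=\delta^2/4$. Let $X$ be its set of left vertices and $m$ its number of edges, and discard isolated vertices. Put $c=\lceil1/\delta\rceil$ and $C=c|X|$. Construct the following graph.

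- Node $t$ has fixed edges to all $u\in X$, and each $u$ has a fixed edge to a sink.
- For each label $a$ of $u$ and each $i\in\{1,\dots,c\}$, there is a node $(u,a,i)$. The edge from $u$ to it may be inserted.
- Node $(u,a,i)$ has fixed edges to the nodes $(v,\varphi_{uv}(a))$ for all neighbors $v$ of $u$.
- For each right vertex $v$ and label $b$, node $(v,b)$ has a fixed edge to $g$ and $C\deg(v)$ deletable edges to sinks.

Set $B=C+Cm$. The value of an attack is $\alpha^4$ times the probability of reaching $g$.

Suppose a labelling satisfies all edges. Insert the $c$ edges for the label of each left vertex, and delete all fragile edges at the label of each right vertex. This costs $B$ flips and has value $\alpha^4c/(c+1)\ge(1-\delta)\alpha^4$.

Now suppose the game has value at most $\delta^2/4$, and fix an admissible attack. Call $(v,b)$ *open* if it loses at least half of its fragile edges, and let $n_v$ count the open labels of $v$. A node $(v,b)$ that is not open leads to $g$ with probability at most $2/C\le2\delta$.

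The budget gives $\sum_vn_v\deg(v)\le2B/C\le4m$. Hence at most a $\delta$ fraction of the edges $uv$ have $n_v>4/\delta$.

For each $u$, choose a label $a_u$ that maximizes the number of neighbors $v$ for which $(v,\varphi_{uv}(a_u))$ is open. Let $p$ be the fraction of all edges $uv$ with this property. By left-regularity, the walk reaches $g$ with probability at most $p+2\delta$.

Label each $u$ by $a_u$, and each $v$ by a uniformly random open label if it has one. In expectation, this satisfies a fraction at least $(p-\delta)\delta/4$ of the edges. Hence $p\le2\delta$ and $\mathrm{OPT}\le4\delta\alpha^4$.

The two cases differ by at least $(1-5\delta)\alpha^4$, which exceeds $\alpha^4-\eta$ for $\delta<\eta/5$. The construction takes polynomial time, and $B=O(m^2)$ does not depend on the label sets. Both claims now follow from Fact 3. ∎
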